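\documentclass[a4paper,10pt,onecolumn,conference]{ieeeconf}

\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\def\<{\leqslant}
\def\>{\geqslant}
\def\Re{\mathrm{Re}}
\def\im{\mathrm{im}}
\def\id{\mathrm{id}}
\def\mC{\mathbb{C}}
\def\bE{\mathbf{E}}
\def\bra{\langle}
\def\ket{\rangle}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\rr{\mathrm{r}}
\def\rw{\mathrm{w}}
\def\x{\times}
\def\ox{\otimes}
\def\fF{\mathfrak{F}}
\def\fR{\mathfrak{R}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}
\def\cP{\mathcal{P}}
\def\cU{\mathcal{U}}
\def\cW{\mathcal{W}}
\def\cX{\mathcal{X}}
\def\sa{\mathsf{a}}
\def\eps{\epsilon}

\begin{document}
\title{\LARGE \bf Exact Capacity of Passive Quantum Harmonic Oscillator Memories with Vacuum Losses under Adaptive Write and Read Protocols}
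\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{empty}
\pagestyle{plain}

\begin{abstract}
We determine the best possible write-store-read performance of any finite passive network of open quantum harmonic oscillators which starts in the vacuum state, has vacuum loss fields and is left idle during storage. Writing and reading take prescribed times and use prescribed field ports. They may employ arbitrary quantum operations and any finite number of feedback rounds, with no energy constraint. We prove that every such memory cycle factors through one pure-loss channel, and that Gaussian protocols approach this channel as their squeezing gain grows. The channel is determined by the available storage and required supply of classical dissipativity theory and is computed from two Riccati equations. This gives the exact quantum capacity of the memory. The capacity is positive if and only if a classical wave can recover more than half of the net energy which it deposits in the network. For the identity scattering matrix, a subspace recursion, in which access propagates through partially isolated modes, gives all the modes which can be written and read with efficiency approaching one in an arbitrarily short time. For these modes, the mean-square decoherence time yields a lower bound on the capacity.
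\end{abstract}

\section{INTRODUCTION}

A quantum memory must meet two opposing demands. It has to be shielded from the surrounding fields while it holds a state, yet the same fields carry the state in and out. For networks of open quantum harmonic oscillators (OQHOs) \cite{NY_2017}, the first demand was quantified by Vladimirov and Petersen \cite{VP_2024} through a decoherence time $\tau(\eps)$, at which the mean-square deviation of selected variables from their initial values reaches a relative level $\eps$. They showed that partial isolation, where the fields reach these variables only through the rest of the network, improves the order of $\tau(\eps)$ from $\eps$ to $\sqrt{\eps}$. Larger networks and other criteria are treated in \cite{VPS_2025a,VPS_2025b}. These works concern the storage phase. They leave open how much quantum information can be put into such a shielded subsystem and later taken out.

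Known limits on writing and reading apply to particular protocols. The zero-dynamics principle \cite{YJ_2014} gives perfect transfer for lossless passive networks with a switchable memory subsystem, using pulses of unbounded duration. For an atomic ensemble in a cavity with cooperativity $c$, the optimal efficiency of direct absorption or emission is $c/(1+c)$ \cite{GALS_2007}. Related bounds have been obtained for modulated couplers \cite{GLPMB_2025} and passive broadband interfaces \cite{C_2026}. On the other hand, work on quantum transducers shows that an inefficient coupler can be improved by squeezing, combined with feedforward \cite{ZZJ_2018,Z_2025}, repeated passes \cite{LC_2019} or an entangled idler \cite{SZ_2024}. The limits of direct transfer are therefore not limits of the device. To our knowledge, the optimum over all adaptive and non-Gaussian protocols has not been determined for a lossy dynamical network.

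The present paper finds this optimum for every finite passive OQHO network with a vacuum initial state, vacuum losses and idle storage. The protocols have finitely many rounds and unrestricted energy. They can be active and nonlinear, since passivity is required only of the network. The main result, Theorem~\ref{th:main}, states that, up to encoding, decoding and passage to limits, the memory is the pure-loss channel with the matrix
\begin{equation}
\label{K}
    K:=\sqrt{\Pi_\rr(T_\rr)}\,\re^{tA}\sqrt{\Pi_\rw(T_\rw)}.
\end{equation}
Here, $T_\rw$, $t$, $T_\rr$ are the durations of the three phases and $A$ is the dynamics matrix. The matrices $\Pi_\rr$ and $\Pi_\rw$ describe the available storage and the inverse required supply, in the sense of Willems \cite{W_1972}, of the classical amplitude dynamics. Thus an unknown quantum state can be stored with exactly the efficiency with which an active source can deposit and recover the energy of a known classical wave.

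The converse comes from a time-varying form of partial isolation. Some variables move through the network without ever coupling to the ports. No protocol can affect them, and they turn out to be the only obstruction. The protocols which attain the bound are built from known elements. The read protocol is the squeezer-coupler-antisqueezer scheme of Shi and Zhuang \cite{SZ_2024}, applied to temporal modes selected by a linear-quadratic problem. The write protocol is a variant of teleportation with feedforward \cite{BK_1998,ZZJ_2018,Z_2025}. We also use the known capacities of pure-loss channels. The new parts are the converse, its exact agreement with these protocols, and the identification of the optimum with classical storage functions.

Sections~\ref{sec:net} and~\ref{sec:prot} specify the networks and protocols. Section~\ref{sec:acc} introduces and computes the matrices $\Pi_\rr$, $\Pi_\rw$. Section~\ref{sec:conv} proves the converse, and Section~\ref{sec:ach} constructs the Gaussian protocols. Section~\ref{sec:cap} obtains the capacity. Section~\ref{sec:iso} relates it to partial isolation and the decoherence time, and Section~\ref{sec:ex} solves an example.

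\section{PASSIVE OSCILLATOR NETWORKS}
\label{sec:net}

We use the following facts about the symmetric Fock space $\fF(\cK)$ over a separable Hilbert space $\cK$ \cite{P_1992}. It factorises as $\fF(\cK_1\oplus\cK_2)=\fF(\cK_1)\ox\fF(\cK_2)$. The annihilation operators act on the coherent vectors as $\sa(g)|h\ket=\bra g,h\ket|h\ket$, the inner product being linear in its second argument. The Weyl operators $\cW(h)$, $h\in\cK$, act irreducibly. A unitary operator $U$ has the second quantization $\Gamma(U):|h\ket\mapsto|Uh\ket$, which satisfies
\begin{equation}
\label{Gam}
    \Gamma(U)\cW(h)=\cW(Uh)\Gamma(U),
    \qquad
    \Gamma(U)^\dagger\sa(g)\Gamma(U)=\sa(U^*g).
\end{equation}

A channel is a completely positive trace-preserving map. For a contraction $Z:\cK_1\to\cK_2$, the \emph{pure-loss channel} $\Lambda_Z$ is defined by
\begin{equation}
\label{Lam}
    \Lambda_Z(|h\ket\bra h|)=|Zh\ket\bra Zh|,
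    \qquad h\in\cK_1.
\end{equation}
It is obtained by second quantizing the isometry $h\mapsto(Zh,\sqrt{I-Z^*Z}\,h)$ and tracing out the second factor. The coherent projections span a dense subspace of the trace class. Hence, (\ref{Lam}) determines the channel, $\Lambda_Z\Lambda_{Z'}=\Lambda_{ZZ'}$, and $Z_k\to Z$ implies that $\Lambda_{Z_k}\to\Lambda_Z$ in trace norm on every state. Limits of channels are understood in this sense.

Consider a network of $\nu$ modes with the column vector $a$ of annihilation operators and the Hamiltonian $a^\dagger Ra$, where $R=R^*\in\mC^{\nu\x\nu}$. It interacts with $m$ bosonic fields according to the passive linear quantum stochastic differential equations \cite{NY_2017}
\begin{equation}
\label{QSDE}
    \rd a=Aa\,\rd t+B\,\rd W,
    \qquad
    \rd Y=Ca\,\rd t+D\,\rd W,
\end{equation}
where $W$, $Y$ are the input and output annihilation processes, $B\in\mC^{\nu\x m}$, the scattering matrix $D$ is unitary, and
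\begin{equation}
\label{PR}
    A:=-iR-\tfrac12BB^*,
    \qquad
    C:=-DB^*.
\end{equation}
The first $m_1$ inputs and outputs are the \emph{ports}, which are available to the user. The remaining $m_2:=m-m_1$ are inaccessible \emph{loss fields}, whose inputs are in the vacuum state. The corresponding blocks of $B$, $C$, $D$ are denoted by $B_j$, $C_j$, $D_{jk}$. The case $D=I$ gives the passive subclass of the OQHOs in \cite{VP_2024}. A general $D$ also accounts for losses in the lines between the user and the network.

The classical amplitude dynamics associated with (\ref{QSDE}) are
\begin{equation}
\label{cl}
    \dot x=Ax+B_1u+B_2v,
    \qquad
    \begin{bmatrix}y\\ z\end{bmatrix}
    =Cx+D\begin{bmatrix}u\\ v\end{bmatrix},
\end{equation}
where $u$, $y$ are the port waveforms and $v$, $z$ are the loss waveforms. By (\ref{PR}), their $L^2$-norms on an interval $[0,T]$ satisfy
\begin{equation}
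\label{bal}
    |x(T)|^2+\|z\|^2+\|y\|^2=|x(0)|^2+\|v\|^2+\|u\|^2 .
\end{equation}
Put $\cH:=\mC^\nu\oplus L^2([0,T],\mC^{m_2})$ and $\cU:=L^2([0,T],\mC^{m_1})$. The solution map
\begin{equation}
\label{U}
    U=\begin{bmatrix}S&M\\ L&\Phi\end{bmatrix}:
    \quad
    \begin{bmatrix}(x(0),v)\\ u\end{bmatrix}
    \mapsto
    \begin{bmatrix}(x(T),z)\\ y\end{bmatrix}
\end{equation}
is an isometry on $\cH\oplus\cU$. It is unitary because (\ref{cl}) can be solved backwards for any $x(T)$, $y$, $z$. Since (\ref{QSDE}) and (\ref{cl}) have the same coefficients, the evolution of the network and fields over $[0,T]$ is $\Gamma(U)$. The same applies to any subinterval.

\section{WRITE AND READ PROTOCOLS}
\label{sec:prot}

The user has a register, which is a quantum system with an arbitrary separable Hilbert space. A \emph{protocol} of duration $T$ consists of times $0=t_0<\ldots<t_N=T$ and one arbitrary channel for each $t_k$. This channel takes the register and the port output field emitted during $(t_{k-1},t_k)$. It produces a new register and the port input field for $(t_k,t_{k+1})$. There is no incoming field at $t_0$ and no prepared field at $t_N$. Between these times, the network and fields evolve by (\ref{QSDE}).

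This is the usual notion of an adaptive quantum strategy \cite{CDP_2009}. It includes entangled and non-Gaussian inputs, measurements, error correction, and coherent feedback with an arbitrarily short delay. There is no bound on $N$ or on the energy.

In a \emph{write protocol}, the network starts in the vacuum state. The result is a channel $\cP_\rw$ from the initial register to the network and the final register. A \emph{read protocol} gives a channel $\cP_\rr$ from the network and the initial register to the final register. The loss outputs are traced out in both cases.

Between writing and reading, the network is \emph{idle} for a time $t\>0$. As in \cite{VP_2024}, all its inputs are then in the vacuum state, and all its outputs are discarded. By (\ref{Lam}) and (\ref{cl}), this phase acts as $\Lambda_{\re^{tA}}$. A \emph{memory channel} is the composition of a write protocol of duration $T_\rw>0$, the idle phase, and a read protocol of duration $T_\rr>0$. The writer's final register is discarded and the reader's register starts in a fixed state, so that information can pass only through the network.

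\section{HIDDEN TRAJECTORIES AND ACCESS MATRICES}
\label{sec:acc}

A solution of (\ref{cl}) on $[0,T]$ will be called \emph{hidden} if $u=0$ and $y=0$. For $D=I$, this implies $x(s)^*B_1=0$ at all times $s$. The variable $x(s)^*a$ then satisfies, with respect to the ports, the partial isolation condition of \cite[Lemma~1]{VP_2024}, but with time-varying coefficients.

By the unitarity of (\ref{U}), the initial data $(x(0),v)$ and final data $(x(T),z)$ of hidden trajectories form the closed subspaces
\begin{equation}
\label{N}
    \cN_-:=\ker L,
    \qquad
    \cN_+:=\ker M^*
\end{equation}
of $\cH$, and $S$ maps $\cN_-$ unitarily onto $\cN_+$. Let $P_\pm$ be the orthogonal projections onto $\cN_\pm^\perp$, and let $\iota:\mC^\nu\to\cH$ be the embedding $f\mapsto(f,0)$. We define the \emph{access matrices}
\begin{equation}
\label{Pi}
    \Pi_\rr(T):=\iota^*P_-\iota,
    \qquad
    \Pi_\rw(T):=\iota^*P_+\iota,
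\end{equation}
which are Hermitian matrices of order $\nu$ between $0$ and $I$.

The operators $\cO:=L\iota$ and $\cC:=\iota^*M$ are the observability and controllability operators of the ports. Since $\|\Phi\|\<1$, the matrices
\begin{equation}
\label{Pith}
    \Pi_\rr^\theta(T):=\cO^*(I-\theta\Phi\Phi^*)^{-1}\cO,
    \qquad
    \Pi_\rw^\theta(T):=\cC(I-\theta\Phi^*\Phi)^{-1}\cC^*
\end{equation}
are well defined for $0\<\theta<1$. At $\theta=0$, they are the usual Gramians.

\begin{lem}
\label{lem:Pi}
The matrices (\ref{Pith}) are nondecreasing in $\theta$ and converge to (\ref{Pi}) as $\theta\to1-$. As a function of $T$, the matrix $\Pi_\rr^\theta$ solves the Riccati equation
\begin{equation}
\label{Ric}
    \dot\Pi=A^*\Pi+\Pi A+C_1^*C_1
    +\theta(\Pi B_1+C_1^*D_{11})(I-\theta D_{11}^*D_{11})^{-1}(B_1^*\Pi+D_{11}^*C_1)
\end{equation}
with $\Pi(0)=0$. The same holds for $\Pi_\rw^\theta$, with $(A,B_1,C_1,D_{11})$ replaced by $(A^*,C_1^*,B_1^*,D_{11}^*)$. Moreover, for any $f\in\mC^\nu$,
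\begin{align}
\label{avail}
    f^*\Pi_\rr(T)f&=\sup\{\|y\|^2-\|u\|^2:\ x(0)=f,\ v=0\},\\
\label{req}
    f^*\Pi_\rw(T)f&=\sup\Big\{\frac{|f^*x(T)|^2}{\|u\|^2-\|y\|^2}:\ x(0)=0,\ v=0\Big\},
\end{align}
where the suprema are over solutions of (\ref{cl}) on $[0,T]$, and $0/0:=0$. \hfill$\square$
\end{lem}
\begin{proof}
The unitarity of $U$ gives $\Phi\Phi^*=I-LL^*$ and $\Phi^*\Phi=I-M^*M$. Therefore,
$$
    \Pi_\rr^\theta=\iota^*\phi_\theta(L^*L)\iota,
    \qquad
    \Pi_\rw^\theta=\iota^*\phi_\theta(MM^*)\iota,
    \qquad
    \phi_\theta(s):=\frac{s}{1-\theta+\theta s}.
$$
On $[0,1]$, the functions $\phi_\theta$ increase to the indicator of $(0,1]$. The first assertion follows from the spectral theorem and (\ref{N}).

For $0<\theta<1$, maximization of a strictly concave quadratic functional yields
\begin{equation}
\label{LQ}
    \sup_{u\in\cU}\big(\|\cO f+\Phi u\|^2-\theta^{-1}\|u\|^2\big)=f^*\Pi_\rr^\theta(T)f .
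\end{equation}
Taking the supremum over $\theta$ gives (\ref{avail}). For $x(0)=0$ and $v=0$, we have $\|u\|^2-\|y\|^2=\|Mu\|^2$ and $f^*x(T)=\bra\iota f,Mu\ket$. The range of $M$ is dense in $\cN_+^\perp$, which proves (\ref{req}).

Now let $\Pi$ solve (\ref{Ric}) on $[0,T]$, and put $\Xi:=\theta^{-1}I-D_{11}^*D_{11}\succ0$. Along (\ref{cl}) with $v=0$,
\begin{equation}
\label{sq}
    \frac{\rd}{\rd s}\big(x^*\Pi(T-s)x\big)+|y|^2-\theta^{-1}|u|^2=-(u-u_*)^*\Xi(u-u_*),
\end{equation}
where $u_*:=\Xi^{-1}(B_1^*\Pi(T-s)+D_{11}^*C_1)x$. Integration and comparison with (\ref{LQ}) show that $\Pi(T)=\Pi_\rr^\theta(T)$ if $\Pi(0)=0$. This solution stays between $0$ and $I$, and so it exists for all $T$. For $\theta=0$, (\ref{Ric}) is the Lyapunov equation for the Gramian. Finally, after time reversal, $\cC^*$ and $\Phi^*$ are the observability and input-output operators of the system $(A^*,C_1^*,B_1^*,D_{11}^*)$, so the same argument applies to $\Pi_\rw^\theta$.
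\end{proof}

The right-hand side of (\ref{avail}) is the largest net energy which can be extracted from the classical state $f$ in time $T$. This is the finite-horizon available storage \cite{W_1972} for the supply rate $|u|^2-|y|^2$. Similarly, (\ref{req}) says that, on the reachable subspace, $\Pi_\rw$ is the inverse of the required supply.

\section{FACTORIZATION OF ARBITRARY PROTOCOLS}
\label{sec:conv}

The next theorem shows that every protocol suffers at least the loss specified by the access matrices. The registers are retained in its statement, so that it also applies when the writer and reader have side resources.

\begin{thm}
\label{th:conv}
Consider the passive network (\ref{QSDE}), (\ref{PR}) with vacuum loss inputs. For every write protocol and every read protocol of duration $T$, as defined in Section~\ref{sec:prot}, there exist channels $\cE$ and $\cD$ such that
\begin{equation}
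\label{fact}
    \cP_\rw=\big(\Lambda_{\sqrt{\Pi_\rw(T)}}\ox\id\big)\,\cE,
    \qquad
    \cP_\rr=\cD\,\big(\Lambda_{\sqrt{\Pi_\rr(T)}}\ox\id\big),
\end{equation}
where $\id$ is the identity channel on the corresponding register. \hfill$\square$
\end{thm}
\begin{proof}
Replace each channel of the protocol by its Stinespring isometry and keep the auxiliary systems in the register. They can be traced out at the end without affecting (\ref{fact}). The total evolution is then an isometry
$$
    V:\fF(\cH)\ox\fR\to\fF(\cH)\ox\fR',
$$
where $\fR$, $\fR'$ are the initial and final register spaces. At time $t_k$, the factor $\fF(\cH)$ carries the network, the loss outputs on $[0,t_k]$ and the loss inputs on $(t_k,T]$. The isometry $V$ is an alternating product of the user's isometries, which act trivially on this factor, and the evolutions $\Gamma(U_k)$. Here, $U_k$ is the solution map on $[t_{k-1},t_k]$, extended by the identity to the loss waveforms outside this interval.

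Take a hidden trajectory with initial data $h\in\cN_-$, and put
$$
    h_k:=\big(x(t_k),\ z\,1_{[0,t_k]}+v\,1_{(t_k,T]}\big)\in\cH,
$$
so that $h_0=h$ and $h_N=Sh$. Both port waveforms vanish, and hence $U_k(h_{k-1},0)=(h_k,0)$. By (\ref{Gam}),
$$
    \Gamma(U_k)(\cW(h_{k-1})\ox I)=(\cW(h_k)\ox I)\Gamma(U_k),
$$
where $I$ acts on the port field. The operators $\cW(h_k)$ commute with the user's isometries. Moving the Weyl operator through the whole product gives
\begin{equation}
\label{inter}
    V(\cW(h)\ox I)=(\cW(Sh)\ox I)V,
    \qquad h\in\cN_- .
\end{equation}
Now use the factorizations $\fF(\cH)=\fF(\cN_\pm)\ox\fF(\cN_\pm^\perp)$, and let $S_0:\cN_-\to\cN_+$ be the unitary restriction of $S$. By (\ref{inter}), the operator $(\Gamma(S_0)^\dagger\ox I)V$ commutes with all the Weyl operators of $\fF(\cN_-)$. Their irreducibility implies that
\begin{equation}
\label{split}
    V=\Gamma(S_0)\ox V_0,
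    \qquad
    V_0:\fF(\cN_-^\perp)\ox\fR\to\fF(\cN_+^\perp)\ox\fR',
\end{equation}
for an isometry $V_0$.

In a read protocol, adjoining the vacuum loss inputs to the network is the channel $\Lambda_\iota$. By (\ref{split}), the final state of the register is obtained by a channel from the initial reduced state on $\fF(\cN_-^\perp)\ox\fR$. This reduced state results from applying $\Lambda_{P_-\iota}\ox\id$ to the network and register. By the polar decomposition, $P_-\iota=Z_-\sqrt{\Pi_\rr}$ with a contraction $Z_-$. Absorbing $\Lambda_{Z_-}$ into $\cD$ proves the second equality in (\ref{fact}).

In a write protocol, the factor $\fF(\cH)$ starts in the vacuum state. By (\ref{split}), the final state is the product of the vacuum on $\fF(\cN_+)$ and a state on $\fF(\cN_+^\perp)\ox\fR'$, the latter being obtained by a channel from the initial register. Adjoining this vacuum and tracing out the loss outputs is the channel $\Lambda_Z$, where $Z$ is the restriction of $\iota^*$ to $\cN_+^\perp$. Since $ZZ^*=\Pi_\rw$, we have $Z=\sqrt{\Pi_\rw}Z_+$ with a contraction $Z_+$. Absorbing $\Lambda_{Z_+}$ into $\cE$ proves the first equality.
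\end{proof}

If $D=I$, hidden trajectories satisfy $x(t_k)\perp\im B_1$. The proof is then unchanged if the user's channels also act directly on the network modes in $\im B_1$. Even complete control over these modes does not improve (\ref{fact}).

\section{GAUSSIAN PROTOCOLS WITH FINITE SQUEEZING}
\label{sec:ach}

A two-mode squeezer of gain $G\>1$ transforms a signal mode $b$ and an idler mode $d$ into
\begin{equation}
\label{tms}
    b'=\sqrt G\,b+\sqrt{G-1}\,d^\dagger,
    \qquad
    d'=\sqrt G\,d+\sqrt{G-1}\,b^\dagger .
\end{equation}
Its inverse, which differs from it only by phase shifts, gives $b=\sqrt G\,b'-\sqrt{G-1}\,d'^\dagger$. The parameter $\theta$ in (\ref{Pith}) corresponds to the available gain.

\begin{thm}
\label{th:ach}
Consider the network of Theorem~\ref{th:conv}, and let $G\>1$, $\theta:=1-1/G$ and $0<\delta<T$. Then a read protocol of duration $T$ realizes the channel $\Lambda_Z$ with $Z=\sqrt{\Pi_\rr^\theta(T)}$, and a write protocol of duration $T$ realizes $\Lambda_Z$ with $Z=\re^{\delta A}\sqrt{\Pi_\rw^\theta(T-\delta)}$. These protocols use only passive linear operations, homodyne detection, coherent drives and finitely many two-mode squeezers of gain at most $G$. \hfill$\square$
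\end{thm}
\begin{proof}
By (\ref{Lam}), it suffices to check the protocols on coherent states. We work in the Heisenberg picture and denote by $\psi$ the Gaussian state vector of all the systems involved. Modes associated with zero waveforms are omitted.

\emph{Reading.} Put $\Pi:=\Pi_\rr^\theta(T)$. For an orthonormal basis $e_j$ of $\im\Pi$, on which $\Pi$ is invertible, define
$$
    y_j:=(I-\theta\Phi\Phi^*)^{-1}\cO\,\Pi^{-1/2}e_j,
    \qquad
    u_j:=\Phi^*y_j .
$$
Then $\bra y_j,y_k\ket-\theta\bra u_j,u_k\ket=\delta_{jk}$. Choose the basis so that the Gram matrix of the $u_j$ is diagonal. The $y_j$ are then also orthogonal, and $\|y_j\|^2=1+\theta\|u_j\|^2$. Since $\|u_j\|\<\|y_j\|$, it follows that $\|y_j\|^2\<G$.

Let $w_j$ be the port input mode with the waveform $u_j/\|u_j\|$. The reader prepares $w_j$ and an idler $d_j$ by applying (\ref{tms}) to the vacuum, so that
\begin{equation}
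\label{null}
    (w_j-\sqrt\theta\,d_j^\dagger)\psi=0 .
\end{equation}
The other input modes are left in the vacuum state. At time $T$, an inverse squeezer of gain $\|y_j\|^2$ is applied to $d_j$ and the port output mode with the waveform $y_j/\|y_j\|$. By (\ref{Gam}) and (\ref{U}), its signal output is
$$
    b_j=\sa(L^*y_j)+\|u_j\|(w_j-\sqrt\theta\,d_j^\dagger).
$$
Suppose the network starts in the coherent state $|\alpha\ket$. The loss inputs are in the vacuum state, and so (\ref{null}) gives
$$
    b_j\psi=\bra y_j,\cO\alpha\ket\psi=(e_j^*\sqrt\Pi\,\alpha)\psi .
$$
Thus the modes $b_j$ are in a coherent state with these amplitudes. Identifying them with the modes $e_j$ of $\mC^\nu$ and adjoining the vacuum on $\ker\Pi$ produces $|\sqrt\Pi\alpha\ket$.

\emph{Writing.} Now let $\Phi$, $\cC$ refer to the horizon $T':=T-\delta$, and put $\Pi:=\Pi_\rw^\theta(T')$. For an orthonormal basis $e_j$ of $\im\Pi$, define
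$$
    u_j:=(I-\theta\Phi^*\Phi)^{-1}\cC^*\Pi^{-1/2}e_j,
    \qquad
    y_j:=\Phi u_j,
    \qquad
    x_j:=\cC u_j=\sqrt\Pi\,e_j .
$$
As before, the basis can be chosen so that both families $u_j$ and $y_j$ are orthogonal. The numbers $c_j:=\|u_j\|$ and $\sigma_j:=\sqrt\theta\|y_j\|$ then satisfy $c_j^2=1+\sigma_j^2\<G$.

Let the $\nu$ source modes be in the state $|\alpha\ket$, and put $\alpha_j:=e_j^*\alpha$. The writer passes the source mode $e_j$ and a vacuum idler through a squeezer of gain $c_j^2$. The signal output $w_j$ is sent to the ports with the waveform $u_j/c_j$, and the idler output $d_j$ is kept. By the inverse of (\ref{tms}),
\begin{equation}
\label{src}
    (c_jw_j-\sigma_jd_j^\dagger)\psi=\alpha_j\psi .
\end{equation}
Let $o_j$ be the port output mode with the waveform $y_j/\|y_j\|$. The initial network modes and all the input modes orthogonal to the $u_j$ are in the vacuum state. Hence, by (\ref{Gam}),
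\begin{equation}
\label{resp}
    a(T')\psi=\sum_j\frac{x_j}{c_j}\,w_j\psi,
    \qquad
    o_j\psi=\frac{\|y_j\|}{c_j}\,w_j\psi .
\end{equation}
With additional vacuum modes $n_j$, form the operators
$$
    \mu_j:=\sigma_j\big(\sqrt\theta\,o_j+\sqrt{1-\theta}\,n_j-d_j^\dagger\big).
$$
They are commuting normal operators, which act on the writer's systems and can be measured by beam splitters and homodyne detectors. From (\ref{src}), (\ref{resp}) and $1+\sigma_j^2=c_j^2$, it follows that $(w_j/c_j+\mu_j)\psi=\alpha_j\psi$. Therefore,
$$
    \Big(a(T')+\sum_jx_j\mu_j\Big)\psi=\sum_jx_j\alpha_j\psi=\sqrt\Pi\,\alpha\,\psi .
$$
Conditioned on the outcomes $m_j$ of measuring $\mu_j$, the network is thus in the coherent state with the amplitude $\sqrt\Pi\alpha-\beta$, where $\beta:=\sum_jx_jm_j$ is known to the writer.

The vector $\beta$ lies in the reachable subspace of $(A,B_1)$. This subspace is $A$-invariant and can be reached in any positive time. Hence, there is a port waveform on $[T',T]$, linear in $\beta$, which steers (\ref{cl}) with $v=0$ from $0$ to $\re^{\delta A}\beta$. The writer sends the coherent state with this waveform. The final network state is $|\re^{\delta A}\sqrt\Pi\alpha\ket$, regardless of the outcomes.
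\end{proof}

For $G=1$, the squeezers and measurements disappear, and these protocols reduce to direct absorption and emission. We do not claim that they are optimal at a fixed finite $G$.

\section{QUANTUM CAPACITY OF THE MEMORY}
\label{sec:cap}

Consider $n$ independent copies of the network, with joint write and read protocols acting on all their ports. The \emph{quantum capacity} $Q$ of the memory is the supremum of the rates $r$ for which there are memory channels on $\lfloor nr\rfloor$ qubits whose entanglement fidelity tends to $1$ as $n\to+\infty$. For the \emph{two-way capacity} $Q_2$, the writer and reader keep their separate registers and may use local operations and classical communication before, between and after the memory cycles. Then $Q_2$ is the largest asymptotic number of maximally entangled qubit pairs generated per copy and cycle.

We use the following known results. Without an energy constraint, a product of single-mode pure-loss channels $\Lambda_{\sqrt{\eta_j}}$ has the quantum capacity \cite{WPG_2007,WQ_2018} and two-way capacity \cite{PLOB_2017}
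\begin{equation}
\label{cap}
    Q=\sum_j\max\Big(0,\log_2\frac{\eta_j}{1-\eta_j}\Big),
    \qquad
    Q_2=-\sum_j\log_2(1-\eta_j),
\end{equation}
where a term with $\eta_j=1$ is infinite.

\begin{thm}
\label{th:main}
Consider the passive network (\ref{QSDE}), (\ref{PR}) with a vacuum initial state, vacuum loss inputs and the memory cycles of Section~\ref{sec:prot}. Let $\eta_1\>\ldots\>\eta_\nu$ be the squared singular values of the matrix $K$ in (\ref{K}). Then:
\begin{itemize}
\item[(a)] every memory channel has the form $\cD\Lambda_K\cE$ for some channels $\cD$, $\cE$, and every channel of this form is a limit of memory channels;
\item[(b)] the capacities of the memory are given by (\ref{cap});
\item[(c)] the largest transmissivity is the optimal ratio of classical net energies
\begin{equation}
\label{ratio}
    \eta_1=\sup\frac{\int_{\rm read}(|y|^2-|u|^2)\,\rd s}{\int_{\rm write}(|u|^2-|y|^2)\,\rd s}.
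\end{equation}
The supremum is over solutions of (\ref{cl}) on the whole cycle with $x(0)=0$, $v=0$, a positive denominator, and $u=0$ in the idle phase. It is zero if there are no such solutions.
\end{itemize}
In particular, $Q>0$ if and only if the supremum in (\ref{ratio}) exceeds $\frac12$. \hfill$\square$
\end{thm}
\begin{proof}
Composing the two factorizations (\ref{fact}) with $\Lambda_{\re^{tA}}$ proves the first part of (a). Conversely, by Theorem~\ref{th:ach}, the pure-loss channel with the matrix
$$
    K_{\theta,\delta}:=\sqrt{\Pi_\rr^\theta(T_\rr)}\,\re^{(t+\delta)A}\sqrt{\Pi_\rw^\theta(T_\rw-\delta)}
$$
is a memory channel. Any $\cE$ and $\cD$ can be included in the first and last operations of the protocols. By Lemma~\ref{lem:Pi}, $\Pi_\rw^\theta$ is continuous in the horizon, and $\lim_{\theta\to1-}\lim_{\delta\to0+}K_{\theta,\delta}=K$. This proves the second part of (a).

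By the singular value decomposition, $\Lambda_K$ is unitarily equivalent to the product of the channels $\Lambda_{\sqrt{\eta_j}}$. The $n$ copies form a passive network with the access matrices $I_n\ox\Pi_\rw$ and $I_n\ox\Pi_\rr$. Theorem~\ref{th:conv} therefore replaces any cycle on them by $\Lambda_K^{\ox n}$ and local operations of the writer and reader. Hence, the capacities of the memory do not exceed (\ref{cap}). On the other hand, they are at least those of $\Lambda_{K_{\theta,\delta}}$. The formulas (\ref{cap}) are continuous maps from $[0,1]^\nu$ to $[0,+\infty]$, and so (b) follows.

In (\ref{ratio}), fix the write waveform $u$, and put $h:=Mu$, where $M$ refers to the horizon $T_\rw$. The denominator is $\|h\|^2$, and reading starts from the state $\re^{tA}\iota^*h$. By (\ref{avail}), the supremum of the numerator over the read waveforms is $|\sqrt{\Pi_\rr}\re^{tA}\iota^*h|^2$. Since the vectors $h$ are dense in $\cN_+^\perp$, the supremum of the ratio is the squared operator norm of $\sqrt{\Pi_\rr}\re^{tA}\iota^*P_+$. The product of this operator with its adjoint is $KK^*$, which proves (c).
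\end{proof}

Thus the storage times at which the memory can hold qubits at a positive rate are exactly those with $\eta_1>\frac12$. By (\ref{ratio}), this condition depends only on the classical transfer function between the ports, and hence can be checked from reflection data. The proof is unchanged if the network has different passive parameters in the three phases, as in switched memories \cite{YJ_2014}.

The numbers $\sqrt{\eta_j}$ are familiar in model reduction. For a stable strictly bounded real system with $t=0$ and infinite write and read horizons, they are the bounded real characteristic values \cite{OJ_1988}. Direct absorption and emission, which correspond to $\theta=0$, give the Hankel singular values instead.

\section{PARTIAL ISOLATION AND DECOHERENCE TIME}
\label{sec:iso}

In the rest of the paper, $D=I$. For a unit vector $f\in\mC^\nu$, consider the mode $b:=f^*a$. By Theorems~\ref{th:conv} and~\ref{th:ach}, writing into this mode is equivalent, up to encoding and limits, to pure loss with the transmissivity $f^*\Pi_\rw f$. Similarly, reading it with the other modes in the vacuum state has the transmissivity $f^*\Pi_\rr f$. We refer to these numbers as the write and read efficiencies of the mode.

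The mode is partially isolated from the loss fields if $B_2^*f=0$. The following recursion starts from the modes coupled to the ports and lets every partially isolated mode pass access on to its neighbours:
\begin{equation}
\label{rec}
    \cX_0:=\im B_1,
    \qquad
    \cX_{k+1}:=\cX_k+R(\cX_k\cap\ker B_2^*),
    \qquad
    \cX:=\cX_\nu .
\end{equation}
This is a version of the conditioned invariant subspace algorithm \cite{BM_1969}. It stabilizes in at most $\nu$ steps.

\begin{thm}
\label{th:iso}
Suppose $D=I$. Then the access matrices depend on $B_1$ only through $\im B_1$, and, for every $T>0$,
\begin{equation}
\label{perf}
    \ker(I-\Pi_\rw(T))=\ker(I-\Pi_\rr(T))=\cX .
\end{equation}
Hence, the write or read efficiency of the mode $f^*a$ equals one if and only if $f\in\cX$. \hfill$\square$
\end{thm}
\begin{proof}
For $D=I$, the hidden trajectories are described by
\begin{equation}
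\label{hid}
    B_1^*x=0,
    \qquad
    \dot x=-iRx+B_2\big(v-\tfrac12B_2^*x\big),
    \qquad
    z=v-B_2^*x,
\end{equation}
which proves the first assertion. By (\ref{Pi}), $\Pi_\rr f=f$ if and only if $f$ is orthogonal to $x(0)$ for all hidden trajectories. The same holds for $\Pi_\rw$ with $x(T)$. It remains to show that each of these two sets of endpoints is $\cX^\perp$.

A hidden trajectory is orthogonal to $\cX_0$. Suppose it is orthogonal to $\cX_k$ on $[0,T]$, and let $f\in\cX_k\cap\ker B_2^*$. Then (\ref{hid}) gives $0=f^*\dot x=-i(Rf)^*x$ almost everywhere, and the last expression vanishes everywhere by continuity. By induction, the trajectory stays in $\cX^\perp$.

Conversely, since $R$ is Hermitian, the inclusion $R(\cX\cap\ker B_2^*)\subset\cX$ implies $R\cX^\perp\subset\cX^\perp+\im B_2$. Hence, there is a matrix $J$ such that $\cX^\perp$ is invariant under $-iR+B_2J$. With $v=(J+\frac12B_2^*)x$, the flow of this matrix on $\cX^\perp$ consists of hidden trajectories. The flow is invertible, so every point of $\cX^\perp$ occurs both as $x(0)$ and as $x(T)$.
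\end{proof}

In particular, suppose there are no loss fields and $(A,B)$ is controllable. Then $\cX=\mC^\nu$, and the whole network can be written and read with efficiency approaching one in any positive time. This holds however weak the port coupling is and however many modes separate the memory from the ports.

We now compare these results with the storage criterion of \cite{VP_2024}. Let $q$, $p$ be the position and momentum of the mode, so that $b=(q+ip)/\sqrt2$. For the idle network in the vacuum state, the mean-square deviation and decoherence time of \cite{VP_2024} are
\begin{equation}
\label{Del}
    \Delta(t):=\bE\big((q(t)-q(0))^2+(p(t)-p(0))^2\big),
    \qquad
    \tau(\eps):=\inf\{t\>0:\ \Delta(t)>\eps\},
\end{equation}
since the reference scale $\bE(q(0)^2+p(0)^2)$ equals one.

\begin{thm}
\label{th:tau}
Suppose the conditions of Theorem~\ref{th:main} hold with $D=I$, and let $|f|=1$ and $0<\eps<\frac12$.
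\begin{itemize}
\item[(a)] If $f\in\cX$ and $t\<\tau(\eps)$, then $Q\>\log_2\frac{1-\eps}{\eps}$ for all $T_\rw,T_\rr>0$.
\item[(b)] If a write protocol of duration $T$ sends a finite total mean number $E$ of photons into the ports and leaves a mean number $\bar n$ of photons in the mode $f^*a$, then
\begin{equation}
\label{cost}
    \bar n\<E\int_0^T|B_1^*\re^{sA^*}f|^2\rd s\<E\,\Delta(T).
\end{equation}
In particular, $E\>\bar n/\eps$ whenever $T\<\tau(\eps)$. \hfill$\square$
\end{itemize}
\end{thm}
\begin{proof}
Put $\zeta(t):=f^*\re^{tA}f=[b(t),b(0)^\dagger]$. The operator $\xi:=b(t)-b(0)$ annihilates the vacuum, and hence
\begin{equation}
\label{Delz}
    \Delta(t)=\bE(\xi\xi^\dagger+\xi^\dagger\xi)=[\xi,\xi^\dagger]=2-2\Re\,\zeta(t)\>1-|\zeta(t)|^2 .
\end{equation}
If $f\in\cX$, then $f^*Kf=\zeta(t)$ by (\ref{perf}). Therefore, $\eta_1\>|\zeta(t)|^2\>1-\eps$, and (a) follows from (\ref{cap}).

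For (b), purify the protocol as in Theorem~\ref{th:conv}, together with its initial state. Put $f(s):=\re^{(T-s)A^*}f$, and let $\ell_k$ be the norm of the vector obtained by applying $f(t_k)^*a$ to the total state at time $t_k$. Then $\ell_0=0$ and $\ell_N=\sqrt{\bar n}$, and the user's isometries do not change $\ell_k$.

Over the $k$th interval, the increment of $f(s)^*a(s)$ is the sum of two annihilation operators. One of them acts on a vacuum loss input and contributes nothing. The other acts on the port input and has the waveform $B_1^*f(s)$. If $E_k$ is the mean photon number of this input, then
$$
    \ell_k\<\ell_{k-1}+\Big(E_k\int_{t_{k-1}}^{t_k}|B_1^*f(s)|^2\rd s\Big)^{1/2}.
$$
Summation and the Cauchy-Schwarz inequality give the first inequality in (\ref{cost}). Since $A+A^*=-BB^*$, the integral in (\ref{cost}) is at most $1-|\re^{TA^*}f|^2\<1-|\zeta(T)|^2$. The second inequality now follows from (\ref{Delz}).
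\end{proof}

For a partially isolated mode, with $B^*f=0$, the integral in (\ref{cost}) is $\frac13|B_1^*Rf|^2T^3+O(T^4)$ as $T\to0+$. Within $\cX$, isolation therefore costs neither efficiency nor access time, but the number of photons needed to write a given $\bar n>0$ grows at least as $T^{-3}$.

\section{PARTIALLY ISOLATED MODE BEHIND A LOSSY SHIELD}
\label{sec:ex}

Consider a chain of $\nu\>2$ modes, so that $R$ is tridiagonal with nonzero off-diagonal entries. In terms of the standard basis $e_k$, let
$$
    B_1=\sqrt\kappa\,e_1,
    \qquad
    B_2=\sqrt\gamma\,e_{\nu-1},
    \qquad
    f=e_\nu,
    \qquad
    g:=|R_{\nu-1,\nu}|,
$$
with $\kappa,\gamma>0$. The last mode is partially isolated, and the port reaches it only through its lossy neighbour.

The recursion (\ref{rec}) gives $\cX=f^\perp$. By (\ref{hid}), the hidden trajectories are the multiples of $x(s)=\re^{-iR_{\nu\nu}s}f$, for which $|v|^2=|z|^2=g^2/\gamma$. The subspaces (\ref{N}) are thus one-dimensional, and
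\begin{equation}
\label{exPi}
    \Pi_\rw(T)=\Pi_\rr(T)=I-\frac{\gamma}{\gamma+g^2T}\,ff^* .
\end{equation}
The optimal write and read efficiency of the memory mode is therefore $g^2T/(\gamma+g^2T)$. It does not depend on the port coupling or on the length of the chain.

For $\nu=2$, this is the bad-cavity model of an atomic ensemble memory \cite[Eqs.~(9)--(11)]{GALS_2007} with a constant control field and the cooperativity $\kappa/\gamma$. With vacuum input, its retrieval efficiency is at most $\kappa/(\kappa+\gamma)$. The optimum (\ref{exPi}) exceeds this value as soon as $g^2T>\kappa$.

The effect of a finite gain $G$ is also explicit for $\nu=2$. The Riccati equation (\ref{Ric}) has the equilibrium $\chi I$, where $\chi$ is the unique root in $(0,1)$ of
$$
    \gamma\chi=\kappa(1-\chi)\big(1+(G-1)(1-\chi)\big).
$$
The corresponding feedback $u_*=-(G-1)(1-\chi)B_1^*x$ only adds damping to the first mode, and so it drives $x$ to zero. Integration of (\ref{sq}) with $\Pi=\chi I$ then shows that $\Pi_\rr^\theta(T)\to\chi I$ as $T\to+\infty$. Hence, the cooperativity threshold for a retrieval efficiency above $\frac12$ falls from $1$ to $2/(G+1)$.

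Finally, let $\nu=2$ and $R_{22}=0$. The solution $x(s)=\re^{sA}f$ satisfies $|x_2|\<1$, which implies $|x_1|\<2g/(\kappa+\gamma)$ and $|\dot x_2|\<2g^2/(\kappa+\gamma)$. By (\ref{Delz}), $\Delta(t)\<4g^2t/(\kappa+\gamma)$. For $T_\rw=T_\rr=T$, it follows from (\ref{exPi}) that
$$
    \eta_1\>|f^*Kf|^2\>\Big(\frac{g^2T}{\gamma+g^2T}\Big)^2\Big(1-\frac{4g^2t}{\kappa+\gamma}\Big).
$$
The access time is governed by $\gamma/g^2$, while the storage time can be of order $(\kappa+\gamma)/g^2$. By increasing $\kappa$, their ratio can be made arbitrarily large at any fixed cycle efficiency below one, without switching any parameter of the network. By Theorem~\ref{th:tau}(b), the number of photons required for writing must then grow at least linearly with $\kappa$.

\begin{thebibliography}{99}

\bibitem{BM_1969}
G.Basile, and G.Marro, Controlled and conditioned invariant subspaces in linear system theory, \emph{J. Optim. Theory Appl.}, vol. 3, 1969, pp. 306--315.

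\bibitem{BK_1998}
S.L.Braunstein, and H.J.Kimble, Teleportation of continuous quantum variables, \emph{Phys. Rev. Lett.}, vol. 80, 1998, pp. 869--872.

\bibitem{CDP_2009}
G.Chiribella, G.M.D'Ariano, and P.Perinotti, Theoretical framework for quantum networks, \emph{Phys. Rev. A}, vol. 80, 2009, 022339.

\bibitem{C_2026}
M.V.Churilov, Sharp passive broadband limits for multiresonator quantum memories, arXiv:2607.10704, 2026.

\bibitem{GALS_2007}
A.V.Gorshkov, A.Andr\'e, M.D.Lukin, and A.S.S{\o}rensen, Photon storage in $\Lambda$-type optically dense atomic media. I. Cavity model, \emph{Phys. Rev. A}, vol. 76, 2007, 033804.

\bibitem{GLPMB_2025}
L.Greggio, T.Lorriaux, A.Petrescu, M.Mirrahimi, and A.Bienfait, Optimal absorption and emission of itinerant fields into a spin ensemble memory, arXiv:2506.06107, 2025.

\bibitem{LC_2019}
H.-K.Lau, and A.A.Clerk, High-fidelity bosonic quantum state transfer using imperfect transducers and interference, \emph{npj Quantum Inf.}, vol. 5, 2019, 31.

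\bibitem{NY_2017}
H.I.Nurdin, and N.Yamamoto, \emph{Linear Dynamical Quantum Systems}, Springer, 2017.

\bibitem{OJ_1988}
P.C.Opdenacker, and E.A.Jonckheere, A contraction mapping preserving balanced reduction scheme and its infinity norm error bounds, \emph{IEEE Trans. Circuits Syst.}, vol. 35, no. 2, 1988, pp. 184--189.

\bibitem{P_1992}
K.R.Parthasarathy, \emph{An Introduction to Quantum Stochastic Calculus}, Birkh\"auser, Basel, 1992.

\bibitem{PLOB_2017}
S.Pirandola, R.Laurenza, C.Ottaviani, and L.Banchi, Fundamental limits of repeaterless quantum communications, \emph{Nat. Commun.}, vol. 8, 2017, 15043.

\bibitem{SZ_2024}
H.Shi, and Q.Zhuang, Overcoming the fundamental limit of quantum transduction via intraband entanglement, arXiv:2404.09441, 2024.

\bibitem{VP_2024}
I.G.Vladimirov, and I.R.Petersen, Optimization of partially isolated quantum harmonic oscillator memory systems by mean square decoherence time criteria, arXiv preprint, September 2024.

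\bibitem{VPS_2025a}
I.G.Vladimirov, I.R.Petersen, and G.Shi, Decoherence time maximization and partial isolation for open quantum harmonic oscillator memory networks, arXiv:2503.20675, 2025.

\bibitem{VPS_2025b}
I.G.Vladimirov, I.R.Petersen, and G.Shi, Quantum memory optimisation using finite-horizon, decoherence time and discounted mean-square performance criteria, arXiv:2510.08299, 2025.

\bibitem{WQ_2018}
M.M.Wilde, and H.Qi, Energy-constrained private and quantum capacities of quantum channels, \emph{IEEE Trans. Inform. Theory}, vol. 64, no. 12, 2018, pp. 7802--7827.

\bibitem{W_1972}
J.C.Willems, Dissipative dynamical systems, Parts I and II, \emph{Arch. Rational Mech. Anal.}, vol. 45, 1972, pp. 321--393.

\bibitem{WPG_2007}
M.M.Wolf, D.P\'erez-Garc\'{\i}a, and G.Giedke, Quantum capacities of bosonic channels, \emph{Phys. Rev. Lett.}, vol. 98, 2007, 130501.

\bibitem{YJ_2014}
N.Yamamoto, and M.R.James, Zero-dynamics principle for perfect quantum memory in linear networks, \emph{New J. Phys.}, vol. 16, 2014, 073032.

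\bibitem{ZZJ_2018}
M.Zhang, C.-L.Zou, and L.Jiang, Quantum transduction with adaptive control, \emph{Phys. Rev. Lett.}, vol. 120, 2018, 020502.

\bibitem{Z_2025}
Q.Zhuang, Quantum transduction via generalized continuous-variable teleportation, arXiv:2506.06899, 2025.

\end{thebibliography}
\end{document}
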